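# When to Open the Box? Test Results, Commitment, and Statistical Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** An employer can gain from not knowing an applicant's group, because ignorance partly substitutes for commitment to a hiring standard (Patty and Penn 2023). We ask at which test results the employer should be allowed to learn the group. We use Patty and Penn's fixed-wage, two-cost model, with finitely many groups and any test accurate enough to motivate investment. Suppose that banning the box induces all low-cost workers to become qualified and that a committed employer would hire from every group. Then opening the box only for a window of borderline results yields the full commitment payoff, and no worker fares worse than with an open box. The window does not depend on the population. For smooth tests, allowing public lotteries and selecting the employer's best equilibrium, we find the optimal group-neutral opening rule for every population and characterize when disclosure can replace commitment. When some group's potential exceeds the ratio of wage to output, we also find the exact share of the commitment payoff that disclosure can guarantee across all smooth tests. That share is positive, but it falls to zero if disclosure cannot depend on the test result.

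## 1 Introduction

An employer who knows an applicant's group will use that knowledge. Members of a group with few opportunities may then face a standard so strict that preparing for the job is pointless. Members of a group with many opportunities may face one so lenient that preparing is unnecessary. Both responses cost the employer money. Patty and Penn (2023) show that the employer may therefore prefer to "ban the box" that records group membership, and they trace this preference to a commitment problem.

A ban is a costly solution to that problem, because it also discards information that would improve hiring decisions. In this article we ask whether the cost can be avoided by letting access to the box depend on the applicant's test result.

### 1.1 Information, Timing, and Incentives

Our answer starts from the hiring standards that would motivate a worker to become qualified. These form an interval, which we call the **window**. Suppose the box is opened only for applicants whose results fall inside it. If the applicant pool is neither too strong nor too weak, the employer will hire everyone with a better result and reject everyone with a worse one. The employer still adjusts the standard to each group, but only within the range that preserves incentives. An employer who could commit, and who wanted every group to invest, would do exactly the same.

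## 2 Delaying the Box

Ban the Box (BTB) laws usually postpone questions about criminal history, often until a conditional offer has been made. Patty and Penn note this feature and leave it outside their analysis. Empirical work has documented how employers respond to the missing information (Agan and Starr 2018; Doleac and Hansen 2020).

Once the box is consulted after the test, access to it can be tied to the result. We have in mind an intermediary, such as a civil service commission, that holds the records and releases them according to a published rule. It neither alters test results nor makes hiring decisions. Section 7 considers what remains possible when only the employer sees the result.

## 3 Our Model

We compare three kinds of policy. An **opening rule** reveals the applicant's group with a probability that depends only on the test result. A **label** is a possibly noisy report about the group that does not depend on the result. Examples are coarse categories, random expungement and error-prone records. A general **disclosure policy** may use both the group and the result. The open box and the ban belong to all three kinds.

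Our principal findings are as follows.

1. When the ban yields full qualification, the window rule does too, and it earns as much as any full qualification outcome under commitment (Proposition 1).
2. For smooth tests, with public lotteries allowed and the employer's best equilibrium selected:
   - In every population, some optimal opening rule opens the box on at most two intervals of results (Proposition 2).
   - Two inequalities determine whether any disclosure policy attains the commitment payoff. A label attains it only when the open box already does (Proposition 3).
   - If some group's potential exceeds the ratio of wage to output, the worst-case share of the commitment payoff is given by a simple positive formula. For labels it is zero (Proposition 4).
3. When the ban yields full qualification, a narrower window gives every worker the better of his or her payoffs under the box and the ban, and gives the employer at least the ban's profit (Proposition 5).

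### 3.1 Related Models

We take the payoffs, the notion of a group's potential, and the view of BTB as a commitment device from Patty and Penn (2023). They compare the open box with the ban for two groups and a three-result test. The observation that incentives are strongest at intermediate standards goes back to Coate and Loury (1993).

The other close predecessor is Taylor and Yildirim (2011). They show that an evaluator who sees an agent's ability sets standards that are too strict for weak agents and too lenient for strong ones, while blind review wastes information. That diagnosis is theirs. Their evaluator chooses between blind and informed review in advance. We show that making the choice depend on the signal can eliminate the trade-off, and we determine when it does. To our knowledge, this question has not been studied before.

Ignorance as a source of commitment appears in Crémer (1995). Whitmeyer (2019) shows that garbling a sender's message can fully replace commitment in a class of signaling games with two receiver actions. Ball (2019) and Boleslavsky and Kim (2018) also design information about variables that an agent influences. Our policies must leave the evidence about the worker's action untouched, and can conceal only an exogenous trait. We use the standard obedience approach to information design (Kamenica and Gentzkow 2011; Bergemann and Morris 2016).

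Finally, Liang, Lu, Mu and Okumura (2021) study the garbling of an algorithm's inputs, including group identity. Kamiran, Karim and Zhang (2012) use group membership only near a classifier's boundary, in order to favor the disadvantaged group. Neither model has investment.

## 4 A Moral Hazard Model

**The Worker.** There are finitely many groups $g$, with population shares $\gamma_g>0$. A worker in group $g$ privately draws a cost of qualification $c$. It equals $c_L$ with probability $p_g\in(0,1)$ and $c_H$ otherwise. We call $p_g$ the group's **potential** and write $\bar p=\sum_g\gamma_gp_g$. The worker chooses whether to become qualified, $q\in\{0,1\}$.

**Payoffs.** The employer, $E$, chooses whether to hire, $h\in\{0,1\}$. The worker receives $wh-cq$ and $E$ receives $(Bq-w)h$, where $0<c_L<w<c_H$ and $B>w$. High-cost workers therefore never qualify. We write $t=w/B$ and measure profit in units of $B$.

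**The Test.** The result $\theta$ has density $f_q$ with respect to some measure, and this density is the same for all groups. Hiring after $\theta$ is profitable exactly when the prior probability of qualification exceeds
$$z=\frac{t f_0(\theta)}{t f_0(\theta)+(1-t)f_1(\theta)}.$$
Order results from best (low $z$) to worst, breaking ties by an independent draw that we treat as part of the result. Let the **rank** $r\in[0,1]$ be the result's quantile under the density $tf_0+(1-t)f_1$. A test is then a nondecreasing function $z:[0,1]\to[0,1]$ with $\int_0^1z=t$. The rank has density $z(r)/t$ if $q=0$ and $(1-z(r))/(1-t)$ if $q=1$.

The test is **smooth** if $z$ is continuous and strictly increasing, as when $\theta$ equals $q$ plus normal noise. We ignore null sets of ranks throughout.

**Disclosure Policies.** A policy may first divide groups into finitely many subgroups by a public lottery. Subgroups inherit their potential and are then treated as groups. The policy also specifies the probability $\sigma(m\mid g,r)$ of each of finitely many messages $m$. An opening rule reveals $g$ with probability $o(r)$ and otherwise sends a blank message. A label has $\sigma$ independent of $r$.

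**Sequence of Play.**

1. The policy is announced, and the worker learns $g$ and $c$.
2. The worker chooses $q$.
3. The employer observes $r$ and $m$, and chooses $h$.

### 4.1 Equilibrium Analysis

Let $\pi_g\in[0,p_g]$ be group $g$'s qualification rate, and let $Q=\sum_g\gamma_g\pi_g$. A group is **active** if $\pi_g>0$. There is **full qualification** if $\pi_g=p_g$ for all $g$.

Suppose a group with qualification rate $\pi$ is hired with probability $\eta(r)$ at rank $r$. By the densities above, $E$'s profit per applicant from the group is $\int\eta\,(\pi-z)$. Its low-cost workers are willing to qualify if and only if
$$\int_0^1\eta(r)\,(t-z(r))\,dr\ \ge\ \kappa\equiv t(1-t)\frac{c_L}{w}. \tag{1}$$

In an **equilibrium**, workers best respond to their groups' hiring probabilities $\eta_g$. The employer hires after $(r,m)$ if $\sum_g\gamma_g\sigma(m\mid g,r)(\pi_g-z(r))$ is positive and rejects if it is negative. Summing over messages gives an obedience condition that holds in every equilibrium of every policy:
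$$\sum_g\gamma_g\eta_g(r)\,(\pi_g-z(r))\ \ge\ (Q-z(r))^+. \tag{2}$$

**The Window.** The **standard** $n$ hires exactly the ranks $r\le n$, so a larger $n$ is more lenient. Define
$$Z(n)=\int_0^nz(r)\,dr,\qquad I(n)=tn-Z(n).$$
Standard $n$ satisfies (1) if and only if $I(n)\ge\kappa$. The function $I$ is concave and vanishes at $0$ and $1$. We maintain the following assumption.

**Assumption 1.** *Some standard strictly motivates low-cost workers: $\max_nI(n)>\kappa$.*

The window is $[a,b]=\{n:I(n)\ge\kappa\}$, where $0<a<b<1$. Let $z_a$ be the left limit of $z$ at $a$, and let $z_b$ be its right limit at $b$. Then $z_a<t<z_b$.

For a continuously distributed score with an increasing likelihood ratio and distribution functions $F_q$, the window is the set of scores satisfying
$$w\,[F_0(\theta)-F_1(\theta)]\ge c_L.$$
It can be computed without knowing $B$ or anything about the groups.

**Commitment.** Let $N(x)$ be the measure of $\{r:z(r)\le x\}$. This is the most lenient standard that is a best response to qualification rate $x$. Let $n(p)$ be the point of $[a,b]$ nearest to $N(p)$, and define
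$$C(p)=\max_{n\in[a,b]}\,[pn-Z(n)]=p\,n(p)-Z(n(p)),\qquad p_0=\frac{Z(a)}{a}.$$
The **commitment payoff** $\Pi^C$ is the most that $E$ could earn by observing groups and announcing every $\eta_g$ before workers invest, with ties resolved in $E$'s favor.

**Lemma 1.** *Let a group be hired according to $\eta$, and put $n=\int\eta$.*

1. *$\int\eta z\ge Z(n)$. For a smooth test, equality requires $\eta$ to be the standard $n$.*
2. *If the group is active with rate $\pi$, then $n\in[a,b]$ and it yields at most $\pi n-Z(n)\le C(\pi)$. An inactive group yields at most zero.*
3. *$\Pi^C=\sum_g\gamma_gC(p_g)^+$, and $C(p)>0$ if and only if $p>p_0$.*

All proofs are in Appendix A.

**The Box and the Ban.** The next lemma extends Patty and Penn's description of the best equilibrium to arbitrary tests. We use these equilibria whenever we refer to payoffs under the box or the ban.

**Lemma 2.** *With the box open, a group with potential $p<z_a$ is inactive and generates zero payoffs. If $p\ge z_a$, there is an equilibrium with standard $n(p)$ and qualification rate $\min\{p,z_b\}$, and it is weakly best for $E$ and for both cost types. Under the ban, the same statements hold for the population as a whole, with $p=\bar p$.*

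Thus the ban yields full qualification exactly when $z_a\le\bar p\le z_b$. The open box fails in two ways. Groups with $p_0<p_g<z_a$ are shut out although they could be employed profitably, and groups with $p_g>z_b$ underinvest.

## 5 Opening the Box

### 5.1 Situations in Which the Ban Yields Full Qualification

The **window rule** opens the box if and only if $r\in[a,b]$. It does not divide any group by lottery.

**Proposition 1.** *Suppose $z_a\le\bar p\le z_b$.*

1. *For any test, the window rule has a full qualification equilibrium in which each group faces the standard $n(p_g)$. Its profit, $\sum_g\gamma_gC(p_g)$, is the highest consistent with full qualification, even under commitment. It equals $\Pi^C$ if every $p_g\ge p_0$.*
2. *For a smooth test, all players weakly prefer this equilibrium to every other equilibrium of the window rule.*
3. *For a smooth test, any opening rule that supports full qualification in every population with $z_a\le\bar p\le z_b$ keeps the box closed outside the window.*

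Among opening rules, then, the window reveals the most that can be revealed without ever sacrificing the full qualification achieved by the ban.

The two closed regions do different jobs. After an excellent result, concealment makes it credible to hire a member of a weak group. After a poor result, it makes it credible to reject a member of a strong group.

Table 1 locates the window for Patty and Penn's test, which identifies a worker's qualification $q$ with probability $\phi_q$ and otherwise returns a garbled result. The garbled result has $z=p_E^*$, their hiring threshold, and $\eta_M=(\phi_1-c_L/w)/(\phi_1-\phi_0)$ is their mixed hiring probability.

| Test | Parameters | $[z_a,z_b]$ | Chance of opening after a garbled result |
|---|---|---|---|
| Uniformly informative | $\phi_0,\phi_1>c_L/w$ | $[0,1]$ | $1$ |
| Positively informative | $\phi_1>c_L/w>\phi_0$ | $[0,p_E^*]$ | $\eta_M$ |
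| Negatively informative | $\phi_0>c_L/w>\phi_1$ | $[p_E^*,1]$ | $1-\eta_M$ |

*Table 1: The Window for the Three-Result Test*

In that test only one result leaves $E$ in doubt, so a random label can imitate the window. We now turn to smooth tests, for which timing and labeling differ. In the rest of this section, a policy's profit is its profit in $E$'s best equilibrium.

### 5.2 The Best Opening Rule for Any Population

For $0<Q\le\bar p$, take groups in decreasing order of potential, dividing the last by lottery, until the chosen set $S(Q)$ satisfies $\sum_{S(Q)}\gamma_gp_g=Q$. Let $\alpha(Q)$ be its population share and $x(Q)$ its lowest potential. Also define
$$\ell(x)=\big(Z(a)-Z(N(x))\big)^+.$$

**Proposition 2.** *For a smooth test, the highest profit attainable by an opening rule is the maximum of zero and the values*
$$\sum_{g\in S(Q)}\gamma_gC(p_g)-(1-\alpha(Q))\,\ell(x(Q)) \tag{3}$$
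*over all $Q$ satisfying*
$$0<Q\le\min\{\bar p,z_b\}\quad\text{and}\quad\max\{Q,x(Q)\}\ge z_a. \tag{4}$$
*For each such $Q$, the value (3) is an equilibrium profit of the rule that opens the box exactly on $[0,\min\{N(x(Q)),a\}]\cup[a,b]$.*

When some groups do not invest, the box is also opened for the very best results. This screens out those groups without affecting anyone who invests. The term $\ell$ is the loss from hiring them in the band that stays closed. The box need never be opened for results worse than the window.

### 5.3 Situations in Which Disclosure Replaces Commitment

A general policy can avoid the loss $\ell$. Given a set $S$ of groups, the **window with exclusions** tells $E$ only whether $g\in S$ when $r<a$, reveals $g$ when $r\in[a,b]$, and reveals nothing when $r>b$. Write $\alpha_S=\sum_S\gamma_g$ and $Q_S=\sum_S\gamma_gp_g$.

**Lemma 3.** *Let the test be smooth. Consider the outcome in which groups in $S$ qualify fully and face the standards $n(p_g)$, while all other groups are inactive and never hired. It is an equilibrium outcome of some policy if and only if*
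$$\alpha_Sz_a\le Q_S\le z_b. \tag{5}$$
*In that case the window with exclusions supports it.*

Let $A=\{g:p_g>p_0\}$ be the set of groups that a committed employer strictly wants to employ.

**Proposition 3.** *Let the test be smooth.*

1. *Some disclosure policy attains $\Pi^C$ if and only if $\alpha_Az_a\le Q_A\le z_b$.*
2. *Some label attains $\Pi^C$ if and only if $z_a\le p_g\le z_b$ for every $g\in A$. In that case the open box attains it.*

Labels require each profitable group to have moderate potential. Disclosure that depends on the result requires moderation only in the aggregate, however unequal the groups are.

### 5.4 How Much Commitment Can Be Guaranteed?

When those inequalities fail, part of the commitment payoff is lost. We now determine how large the loss can be. Let $\lambda$ be the largest population share, allowing fractions of groups, whose average potential is at least $t$. Thus $\lambda=1$ when $\bar p\ge t$. Define
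$$\rho=\frac{w}{B}\cdot\frac{\lambda}{\bar p}.$$

**Proposition 4.** *Fix $B$, $w$ and a population in which some $p_g>w/B$. Let the smooth test and $c_L$ vary, subject to Assumption 1.*

1. *Some window with exclusions always earns at least $\rho\,\Pi^C$.*
2. *For every $\varepsilon>0$, there are a test and a cost for which every equilibrium of every disclosure policy earns less than $(\rho+\varepsilon)\Pi^C$.*
3. *For every $\varepsilon>0$, there are a test and a cost for which every equilibrium of every label earns less than $\varepsilon\,\Pi^C$.*

The guarantee is exact for each such population, and no more elaborate policy improves on it. If $\bar p\ge w/B$, it exceeds $w/B$. For example, if the wage is 60 percent of a qualified worker's output and $\bar p=0.75$, then 80 percent of the commitment payoff can be recovered for every smooth test. Labels guarantee no positive share, even if the worker cannot foresee which label the employer will receive.

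## 6 The Window and Social Welfare

The **second-look rule** opens the box on $[n(\bar p),b]$. It consults the box only for applicants in the window who would be rejected under the ban.

**Proposition 5.** *Take any test, and suppose $z_a\le\bar p\le z_b$.*

1. *In the equilibrium of Proposition 1, every worker is at least as well off as with the open box.*
2. *The second-look rule has a full qualification equilibrium in which every worker receives the larger of his or her payoffs under the box and the ban, and $E$ earns at least as much as under the ban.*
3. *If also the test is smooth, $\bar p<z_b$, and potentials are not all equal, then $E$ and all groups with $p_g>\bar p$ strictly prefer that equilibrium to the ban.*

**Resolving a Conflict.** Consider Patty and Penn's positively informative test with $\bar p<p_E^*<p_1$. There the employer prefers the ban and the advantaged workers prefer the box. (We follow the proof of their Proposition 2, whose statement in the arXiv version interchanges the two parties.) Now open the box with probability $\eta_M$ after a garbled result. Both groups keep their open-box payoffs and qualify fully. The employer earns the ban's profit plus a strictly positive profit on the additional advantaged hires. This policy Pareto dominates both the box and the ban.

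**An Example.** Let $B=200$, $w=100$ and $c_L=42$. Let $f_1(\theta)=2\theta$ and $f_0(\theta)=2(1-\theta)$ on $[0,1]$. Then $z(r)=r$, the window is $[0.3,0.7]$, and $p_0=0.15$. Table 2 reports outcomes for two equally large groups with potentials $0.9$ and $0.2$.

| Policy | Standards | $Q$ | Employer | Group 1 | Group 2 |
|---|---|---|---|---|---|
| Open box | 0.70, 0 | 0.35 | 24.50 | 49.00 | 0 |
| Ban | 0.55, 0.55 | 0.55 | 30.25 | 37.00 | 31.75 |
| Window | 0.70, 0.30 | 0.55 | 40.00 | 49.00 | 9.00 |
| Second look | 0.70, 0.55 | 0.55 | 34.38 | 49.00 | 31.75 |

*Table 2: Outcomes and Expected Payoffs per Applicant, in Original Units*

The window attains the commitment payoff, but the disadvantaged group prefers the ban to it. The second look Pareto dominates both the box and the ban.

**Profit and Inequality.** The policies of Propositions 2 and 4 can exclude workers who would have been employed with an open box. Suppose the test is smooth and everyone has potential $p>z_b$. The box and the ban both earn $C(z_b)$. Taking $Q=z_b$ in Proposition 2 earns $(z_b/p)\,C(p)$, which is strictly more.

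Here the box records only the outcome of a lottery. Its losers do not invest and are never hired, and their presence among the low scorers makes rejecting low scorers credible. An employer who designs the policy may therefore wish to create a disadvantaged group.

## 7 Empirical Implications

**Workers.** Under the conditions of Proposition 1, moving from the open box to the window leaves the standard of a group with $p_g>z_b$ unchanged. Its qualification rate nevertheless rises from $z_b$ to $p_g$. An audit study that holds test results fixed would miss this effect.

**Employers.** Interview impressions are often known only to the employer. A charge for background checks can then lead $E$ to choose a window voluntarily.

**Proposition 6.** *Suppose the test is smooth, $z_a<\bar p<z_b$, and potentials are not all equal. Let $E$ open the box at will after seeing the result, at a fixed fee that is never returned. For a nonempty open interval of fees, there is a full qualification equilibrium in which $E$ opens the box on a subinterval of the window and earns strictly more, net of fees, than under the ban.*

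In these markets, an employer who prefers the ban to free checks prefers suitably expensive checks to both.

## 8 Discussion, Extensions, and Conclusions

**General Costs.** The same window serves every population because all low-cost workers have the same cost. The ability of disclosure to replace commitment does not depend on that assumption.

**Proposition 7.** *Let the test be smooth. In place of the two-cost structure and Assumption 1, let each group's cost have any continuous distribution on $(0,\infty)$. Then some commitment optimum assigns each group a standard $n_g$ and has the following properties. Let $Q^C$ be its aggregate qualification rate, and put $\zeta_g=z(n_g)$ if $n_g>0$ and $\zeta_g=0$ otherwise.*

1. *If no $\zeta_g$ lies in the closed interval between $Q^C$ and $t$, some disclosure policy has an equilibrium attaining the commitment payoff.*
2. *If $Q^C\ge t$, some disclosure policy has an equilibrium attaining the fraction $t/Q^C\ge w/B$ of it.*

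For two groups with $\zeta_2<t<\zeta_1$, the first condition reads $\zeta_2<Q^C<\zeta_1$. It holds for an open interval of population shares.

**Open Questions.** When the inequalities of Proposition 3(1) fail, we have found the best opening rule and the exact worst-case guarantee. We have not found the best general policy for each test. We have also held wages fixed and assumed that applicants neither compete for positions nor volunteer their records.

**Concluding Thoughts.** The choice between the box and the ban trades accurate hiring against incentives to invest. In this model the two concerns arise at different test results. When the ban yields full qualification, revealing the group throughout the window improves hiring while keeping every group's incentive intact. Concealment is needed only for applicants who did very well or very poorly.

## A Proofs

**Proof of Lemma 1.** The function $(\eta(r)-\mathbf 1[r\le n])(z(r)-z(n))$ is nonnegative and integrates to $\int\eta z-Z(n)$. If $z$ is strictly increasing, the integral vanishes only when $\eta$ is the standard $n$. This proves part 1.

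For an active group, (1) and part 1 give $\kappa\le tn-\int\eta z\le I(n)$, so $n\in[a,b]$. Its profit is $\pi n-\int\eta z\le\pi n-Z(n)\le C(\pi)$. An inactive group yields $-\int\eta z\le0$.

Since $C$ is strictly increasing, group $g$ yields at most $C(p_g)^+$. A committed employer attains this with the standard $n(p_g)$ or by never hiring. Finally, $Z(n)/n$ is nondecreasing, so $C(p)>0$ exactly when $p>Z(a)/a$. ∎

We use two further facts. First, for a smooth test $p_0<z_a$, so deleting groups with $p_g\le p_0$ from a set $S$ preserves (5). Second, for any constant $0\le L\le Z(a)$,
$$\frac{C(x)+L}{x}=\max_{n\in[a,b]}\Big[n-\frac{Z(n)-L}{x}\Big]\quad\text{is nondecreasing in }x>0. \tag{6}$$
It is strictly increasing if $L<Z(a)$.

**Proof of Lemma 2.** A best response to $\pi$ hires when $z<\pi$ and rejects when $z>\pi$. It therefore has $n\le N(\pi)$ and $\int\eta z=Z(n)$. If $\pi=0$, hiring occurs only at results that unqualified workers never obtain, so all payoffs are zero. If $p<z_a$, then $N(\pi)\le N(p)<a$, and Lemma 1 forces $\pi=0$.

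Let $p\ge z_a$, so that $n(p)=\min\{N(p),b\}$. If $N(p)\le b$, then $p\le z_b$, and $\pi=p$ with the standard $N(p)$ is an equilibrium. If $N(p)>b$, then $p\ge z_b$. The standard $b$ is a best response to $\pi=z_b$ and leaves low-cost workers indifferent, so this is an equilibrium.

Every equilibrium with $\pi>0$ has $n\le n(p)$. It also has $\pi\le\min\{p,z_b\}$, since $\pi>z_b$ would imply $n>b$. The hiring probabilities $Z(n)/t$ and $(n-Z(n))/(1-t)$ are nondecreasing in $n$, and the profit $\int(\pi-z)^+$ is nondecreasing in $\pi$. This gives the ranking.

Under the ban, $E$ responds only to $Q\in[0,\bar p]$ and all groups face the same incentives, so the same argument applies. ∎

**Proof of Proposition 1.**

*Part 1.* Suppose there is full qualification. For $r<a$ we have $z(r)\le z_a\le\bar p$, so hiring without the box is optimal. For $r>b$ we have $z(r)\ge z_b\ge\bar p$, so rejecting is optimal. Inside the window it is optimal to hire when $z(r)\le p_g$. Group $g$ thus faces the standard $n(p_g)\in[a,b]$, which satisfies (1). The claims about profit follow from Lemma 1.

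*Part 2.* Any other equilibrium has rates $\pi'_g\le p_g$ and $Q'\le\bar p$. It hires when $z<\pi'_g$ inside the window and when $z<Q'$ outside it. Hence $\eta'_g\le\eta_g$, and no worker is better off. Its profit is at most $\sum_g\gamma_g\int\eta'_g(p_g-z)$. This is at most the profit in part 1, where $E$ best responds to full qualification and could have used the same hiring strategy.

*Part 3.* Suppose $\int_0^ao>0$. Choose $p_2\in(0,z_a)$ so small that $\int_{N(p_2)}^ao>0$. Choose $p_1\in(z_a,1)$ and shares giving $\bar p=z_a$. Under full qualification,
$$\int\eta_2=a-\int_{N(p_2)}^ao<a,$$
contradicting Lemma 1.

Suppose instead $\int_b^1o>0$. Choose $p_1\in(z_b,1)$ with $\int_b^{N(p_1)}o>0$, and choose $p_2<z_b$ and shares giving $\bar p=z_b$. Then $\int\eta_1=b+\int_b^{N(p_1)}o>b$, again a contradiction. ∎

**Proof of Proposition 2.**

*Attainment.* Fix $Q$ satisfying (4) and write $x=x(Q)$. Let the groups in $S(Q)$ qualify fully and let the others be inactive. Under the stated rule, $E$ behaves as follows.

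- For $r<\min\{N(x),a\}$, the box is open and $z<x$, so $E$ hires exactly the active groups.
- The band $N(x)<r<a$ is nonempty only if $x<z_a$. Then $Q\ge z_a$ by (4), so $E$ hires everyone in the band.
- Inside the window, $E$ hires when $z<\pi_g$.
- For $r>b$, $E$ rejects, because $Q\le z_b$.

Active groups face $n(p_g)$ and are willing to qualify. Inactive groups are hired only in the band. Since $z<t$ on $[0,a]$, the left side of (1) is at most $I(a)=\kappa$ for them, so they are willing not to qualify. Each yields $-\ell(x)$, and profit is (3). Zero is attained by the equilibrium in which nobody qualifies or is hired.

*Upper bound.* Take any equilibrium of any opening rule. If $Q=0$, profit is zero, so let $Q>0$. We have
$$\eta_g=o\,\mathbf 1[z<\pi_g]+(1-o)\,\mathbf 1[z<Q].$$
The group with the highest rate is active and is hired whenever $z<Q$. Lemma 1 gives $N(Q)\le b$, so $Q\le z_b$.

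Let $y$ be the lowest positive rate. A group with that rate is hired only when $z<\max\{y,Q\}$, so $\max\{y,Q\}\ge z_a$. The groups with potential at least $y$ have total potential at least $Q$, so $x(Q)\ge y$. Hence (4) holds.

Put $L=\ell(y)$. On $r>N(y)$, an inactive group has the same hiring probability $\eta$ as a group with rate $y$. Lemma 1 therefore gives $\int_{N(y)}^1\eta\ge a-N(y)$. Since $z$ is increasing, the inactive group has $\int\eta z\ge L$. Total profit is at most
$$\sum_{\pi_g>0}\gamma_g\,(C(\pi_g)+L)-L\ \le\ \sum_g\gamma_g\pi_g\frac{C(p_g)+L}{p_g}-L\ \le\ \sum_{S(Q)}\gamma_g\,(C(p_g)+L)-L.$$
Both inequalities use (6). The second holds because, given $\sum_g\gamma_g\pi_g=Q$ and $\pi_g\le p_g$, the middle sum is largest when the highest potentials are filled first. Since $L\ge\ell(x(Q))$, the last expression is at most (3).

*Existence of a maximum.* Add the point $Q=0$, with value zero, to the set (4). The resulting set is compact. On it, (3) is continuous except for downward jumps immediately to the right of the finitely many points where $x(Q)$ falls. It is therefore upper semicontinuous. ∎

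**Proof of Lemma 3.** For this outcome, (2) requires $Q_S-\alpha_Sz(r)\ge0$ when $r<a$, and $Q_S\le z(r)$ when $r>b$. Letting $r$ approach $a$ and $b$ gives (5).

Conversely, assume (5) and use the window with exclusions. For $r<a$, the first inequality makes it optimal to hire on learning that $g\in S$, and it is optimal to reject everyone else. Inside the window, $E$ hires when $z<\pi_g$. For $r>b$, the second inequality makes it optimal to reject. Groups in $S$ face $n(p_g)$ and are willing to qualify. The others are never hired and do not qualify. ∎

**Proof of Proposition 3.**

*Part 1.* Sufficiency is Lemma 3 with $S=A$. Conversely, attaining $\Pi^C$ requires every group to yield $C(p_g)^+$. By Lemma 1, an inactive group must then have $p_g\le p_0$ and never be hired. An active group must have $\pi_g=p_g\ge p_0$ and face a standard that maximizes $p_gn-Z(n)$ on $[a,b]$. By strict concavity, that standard is $n(p_g)$.

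The outcome is thus that of Lemma 3 for some $S$ with $A\subseteq S\subseteq\{g:p_g\ge p_0\}$. So (5) holds for $S$. Deleting the groups with $p_g=p_0$ shows that it holds for $A$.

*Part 2.* Under a label, let $\mu_m$ be the average of $\pi_g$ over workers who are assigned message $m$. After $m$, the employer applies the standard $N(\mu_m)$. Each $\eta_g$ is therefore a mixture of standards. It equals a single standard only if every message assigned to $g$ with positive probability induces that standard.

Suppose the label attains $\Pi^C$, so that the outcome is as in part 1, and some $g\in A$ has $p_g<z_a$. A message $m$ assigned to $g$ induces the standard $a$, so $\mu_m=z_a$. Every group assigned $m$ also faces the standard $a$, and hence has potential at most $z_a$. This gives $\mu_m<z_a$, a contradiction.

If some $p_g>z_b$, a message assigned to $g$ has $\mu_m=z_b$. Every group assigned it faces the standard $b$, qualifies fully and has potential at least $z_b$. This gives $\mu_m>z_b$, another contradiction.

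Conversely, if all potentials in $A$ lie in $[z_a,z_b]$, the open box attains $\Pi^C$ by Lemma 2. ∎

**Proof of Proposition 4.** Let $P(\alpha)$ be the total potential of the highest-potential share $\alpha$ of the population. It is continuous and increasing, and $\lambda$ is the largest $\alpha$ with $P(\alpha)\ge t\alpha$. If $\lambda<1$, then $P(\lambda)=t\lambda$. Because some $p_g>t>p_0$, both $\lambda$ and $\Pi^C$ are positive.

*Part 1.* Let $S=S(t\lambda)$. Since $P(\lambda)\ge t\lambda$, we have $\alpha_S\le\lambda$. Thus $\alpha_St\le Q_S\le t$, which implies (5). Delete the groups with $p_g\le p_0$ and apply Lemma 3. The resulting profit is
$$\sum_{g\in S}\gamma_gp_g\frac{C(p_g)^+}{p_g}\ \ge\ \frac{t\lambda}{\bar p}\sum_g\gamma_gp_g\frac{C(p_g)^+}{p_g}=\rho\,\Pi^C.$$
The inequality holds because $C(p)^+/p$ is nondecreasing and $S$ contains the highest potentials.

*Part 2.* Put $n^*=1-t$. For an integer $j\ge1$ with $t/(j+1)<\bar p$, define
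$$z(r)=\begin{cases}t\,(r/n^*)^j,& r\le n^*,\\[2pt] 1-(1-t)\big((1-r)/t\big)^j,& r\ge n^*.\end{cases}$$
This is a smooth test with $\int z=t$, $z(n^*)=t$ and $Z(n^*)=n^*t/(j+1)$. The function $I$ has its unique maximum at $n^*$, and $I(n^*)<t(1-t)$. For small $\delta>0$, choose $c_L\in(0,w)$ so that $\kappa=I(n^*)-\delta$.

Take any equilibrium of any policy. Let $\alpha$ be the share of active groups and let $H(r)=\sum_{\pi_g>0}\gamma_g\eta_g(r)$. For an active group, (1) can be rewritten as
$$\int_0^{n^*}(1-\eta_g)(t-z)+\int_{n^*}^1\eta_g\,(z-t)\le\delta. \tag{7}$$
Inactive groups contribute nonpositive terms to (2), so
$$(Q-z)^+\le\sum_{\pi_g>0}\gamma_g\eta_g(\pi_g-z)=Q-\alpha z-\sum_{\pi_g>0}\gamma_g(1-\eta_g)(\pi_g-z).$$
Since $|\pi_g-z|\le1$, it follows that $H\ge(Q-z)^+$ and $\alpha-H\ge(\alpha z-Q)^+$. Summing (7) over active groups with weights $\gamma_g$ now gives
$$\int_0^{n^*}(\alpha z-Q)^+(t-z)+\int_{n^*}^1(Q-z)^+(z-t)\le\delta. \tag{8}$$

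Let $\delta\to0$ along any sequence of policies and equilibria, and let $(\alpha,Q)$ be a limit point. Both integrals in (8) vanish there. Since $z$ is continuous and crosses $t$ strictly at $n^*$, we obtain $\alpha t\le Q\le t$. We also have $Q\le P(\alpha)$, so $\alpha\le\lambda$. Hence
$$Q\le\min\{t,P(\lambda)\}=t\lambda.$$

By Lemma 1, profit is at most $bQ$, and $b\to n^*$ as $\delta\to0$. On the other hand, $n^*$ lies in the window, so $\Pi^C\ge\bar pn^*-Z(n^*)$. The limit superior of the ratio of profit to $\Pi^C$ is therefore at most
$$\frac{t\lambda}{\bar p-t/(j+1)}.$$
The sequence was arbitrary, so this bound also holds for the supremum over policies and equilibria. Choose $j$ large and then $\delta$ small.

*Part 3.* For $0<\delta<\min\{t,1-t\}$, let $z(r)=t+\delta(2r-1)$. Then $I(n)=\delta n(1-n)$. Choose $c_L$ so that $\kappa=(1-\delta)\delta/4$.

Take any equilibrium of a label, and let $\beta_g$ be the probability that group $g$ is assigned a message with $\mu_m\ge t+\delta$. After such a message $E$ hires at every rank, which gives incentive $I(1)=0$. Every other message gives incentive at most $\delta/4$. An active group thus has $(1-\beta_g)\delta/4\ge\kappa$, so $\beta_g\le\delta$.

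Profit from these messages is at most the mass of qualified workers assigned them, which is $\sum_g\gamma_g\pi_g\beta_g\le\delta$. Every other message yields $\int(\mu_m-z)^+\le2\delta$ per applicant. Total profit is at most $3\delta$.

Finally, $1/2$ lies in the window and $Z(1/2)\le t/2$. Hence $\Pi^C\ge\frac12\sum_g\gamma_g(p_g-t)^+$, a positive bound that does not depend on $\delta$. Let $\delta\to0$. ∎

**Proof of Proposition 5.** Under the window rule, a group with $p_g\ge z_a$ faces the same standard as with the open box. Every other group receives zero with the open box, and a worker can always secure at least zero. This proves part 1.

Now use the second-look rule, and suppose there is full qualification. Since $\bar p\ge z_a$, we have $n(\bar p)\le N(\bar p)$, so hiring is optimal for $r<n(\bar p)$. Rejecting is optimal for $r>b$. In between, $E$ hires when $z\le p_g$.

Group $g$ therefore faces the standard $\max\{n(\bar p),n(p_g)\}$. This lies in $[a,b]$ and sustains full qualification. Workers' payoffs are nondecreasing in the standard, so Lemma 2 gives the claim about workers. The employer could earn the ban's profit by ignoring the box. This proves part 2.

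Under the hypotheses of part 3, some group has $p_g>\bar p$, and each such group has $n(p_g)>n(\bar p)$. Both its cost types are hired strictly more often than under the ban. The additional hires have $z<p_g$ and are strictly profitable. ∎

**Proof of Proposition 6.** Suppose there is full qualification. Writing $z$ for $z(r)$, the rank has density
$$\omega(z)=\frac{\bar p(1-z)}{1-t}+\frac{(1-\bar p)z}{t}.$$
Let $U(z)=\sum_g\gamma_g(p_g-z)^+$ and $D(z)=\sum_g\gamma_g(z-p_g)^+$, so that $U-D=\bar p-z$. Conditional on the result, the gain from opening the box is
$$v(z)=\frac{U(z)-(\bar p-z)^+}{\omega(z)}.$$
This equals $D/\omega$ for $z\le\bar p$ and $U/\omega$ for $z\ge\bar p$.

The ratio $D(z)/z$ is nondecreasing and $\omega(z)/z$ is strictly decreasing. So $v$ is strictly increasing below $\bar p$ wherever it is positive. Likewise, $U(z)/(1-z)$ is nonincreasing and $\omega(z)/(1-z)$ is strictly increasing. So $v$ is strictly decreasing above $\bar p$ wherever it is positive. Because potentials differ, $v(\bar p)>0$.

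Choose a fee, in units of $B$, strictly between $\max\{v(z_a),v(z_b)\}$ and $v(\bar p)$. Then $E$ opens the box on an interval of ranks that lies inside $(a,b)$ and contains $N(\bar p)$ in its interior. Better ranks are hired and worse ranks are rejected. Every group faces a standard in this interval, so full qualification is optimal.

Never opening the box would earn the ban's profit. Opening yields a strictly positive net gain on the interior of the interval. ∎

**Proof of Proposition 7.** For a hiring rule $\eta$, put $J=\int\eta(t-z)$ and $n=\int\eta$. A group's qualification rate is a continuous, nondecreasing function $\pi(J)$ that vanishes for $J\le0$. Its profit is $J+(\pi(J)-t)n$.

If $J\le0$, never hiring does at least as well. If $J>0$, Lemma 1(1) gives $I(n)\ge J$, so $n$ lies between the roots of $I=J$. Profit is linear in $n$ for fixed $J$, so the standard at one of those roots does at least as well. Standards therefore suffice, and an optimal standard $n_g$ exists by continuity. Choose $n_g=0$ if the maximal profit is zero. Otherwise $0<n_g<1$. Let $\pi_g$ be the resulting rate.

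We claim that $\zeta_g$ lies weakly between $\pi_g$ and $t$. (This is the counterpart of Taylor and Yildirim's comparison of ideal and informed standards.) The claim is immediate if $n_g=0$, so let $n_g>0$. If $\zeta_g<\min\{\pi_g,t\}$, a slightly more lenient standard raises $I$ and adds profitable hires. If $\zeta_g>\max\{\pi_g,t\}$, a slightly stricter standard raises $I$ and removes unprofitable hires. Either case contradicts optimality.

Now send the message "hire" when $z(r)\le\zeta_g$ and "reject" otherwise. At a given rank, let $X$ and $Y$ be the sums of $\gamma_g(\pi_g-z)$ over the groups assigned "hire" and "reject," respectively. Then $X+Y=Q^C-z$, and following the messages is optimal if $X\ge0\ge Y$.

By the claim, a rejected group with $\zeta_g<t$ has $\pi_g\le\zeta_g<z$. A hired group with $\zeta_g>t$ has $\pi_g\ge\zeta_g\ge z$. There are three cases.

- If $z<\min\{Q^C,t\}$, then $Y\le0$, and so $X=Q^C-z-Y>0$.
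- If $z>\max\{Q^C,t\}$, then $X\ge0$, and so $Y=Q^C-z-X<0$.
- Otherwise, the hypothesis of part 1 implies that every rejected group has $\zeta_g<t$ and every hired group has $\zeta_g>t$. Thus $X\ge0\ge Y$.

Workers face their commitment standards and respond as they would under commitment. This proves part 1.

For part 2, use a lottery to retain the fraction $t/Q^C$ of each group. Give the remaining subgroups $n_g=\pi_g=\zeta_g=0$. The claim still holds for every subgroup, and aggregate qualification is now $t$. The first two cases, with $t$ in place of $Q^C$, cover all ranks but one. Profit is the fraction $t/Q^C$ of the commitment payoff. ∎

## References

Agan, Amanda and Sonja Starr. 2018. "Ban the Box, Criminal Records, and Racial Discrimination: A Field Experiment." *Quarterly Journal of Economics* 133(1):191–235.

Ball, Ian. 2019. "Scoring Strategic Agents." arXiv:1909.01888.

Bergemann, Dirk and Stephen Morris. 2016. "Bayes Correlated Equilibrium and the Comparison of Information Structures in Games." *Theoretical Economics* 11(2):487–522.

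Boleslavsky, Raphael and Kyungmin Kim. 2018. "Bayesian Persuasion and Moral Hazard." SSRN 2913669.

Coate, Stephen and Glenn C. Loury. 1993. "Will Affirmative-Action Policies Eliminate Negative Stereotypes?" *American Economic Review* 83(5):1220–1240.

Crémer, Jacques. 1995. "Arm's Length Relationships." *Quarterly Journal of Economics* 110(2):275–295.

Doleac, Jennifer L. and Benjamin Hansen. 2020. "The Unintended Consequences of 'Ban the Box': Statistical Discrimination and Employment Outcomes When Criminal Histories Are Hidden." *Journal of Labor Economics* 38(2):321–374.

Kamenica, Emir and Matthew Gentzkow. 2011. "Bayesian Persuasion." *American Economic Review* 101(6):2590–2615.

Kamiran, Faisal, Asim Karim and Xiangliang Zhang. 2012. "Decision Theory for Discrimination-Aware Classification." *IEEE International Conference on Data Mining*.

Liang, Annie, Jay Lu, Xiaosheng Mu and Kyohei Okumura. 2021. "Algorithm Design: A Fairness-Accuracy Frontier." arXiv:2112.09975, revised 2024.

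Patty, John W. and Elizabeth Maggie Penn. 2023. "Ban the Box? Information, Incentives, and Statistical Discrimination." *Quarterly Journal of Political Science* 18(4):513–542. arXiv:2208.08348.

Taylor, Curtis R. and Huseyin Yildirim. 2011. "Subjective Performance and the Value of Blind Evaluation." *Review of Economic Studies* 78(2):762–794.

Whitmeyer, Mark. 2019. "Bayesian Elicitation." arXiv:1902.00976.
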